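# A Short Proof of the Truncated Gaussian Pivot for Selective Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The main result on selective inference in Lee (2015) states that a truncated Gaussian distribution function, evaluated at a contrast $\eta^Ty$ of a Gaussian vector, is uniform given $\{Ay\le b\}$. The standard proof conditions on an additional continuous statistic, identifies the resulting conditional laws, transforms each of them, and averages under the post-selection distribution. We replace this part of the argument with one identity: an independent uniform variable falls in a random subinterval of $[0,1]$ with probability equal to the expected length of that interval. The proof needs no auxiliary lemma and no conditional distribution of the contrast. It covers singular covariance matrices and unbounded or degenerate polyhedra.

## 1 Introduction

A regression analysis often uses its data twice, first to choose predictors and then to attach intervals to the chosen coefficients. Classical intervals ignore the first use and can lose their coverage as a result.

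To be specific, let
$$y\sim N(\mu,\sigma^2I),\tag{1.1}$$
with $\sigma>0$ known, and let $X\in\mathbb R^{n\times p}$ be a fixed design. Once a set $M$ of columns has been chosen, the natural targets are the coordinates of $X_M^+\mu$, each of which has the form $\eta^T\mu$. We want inference about $\eta^T\mu$ that is valid given the choice.

For many procedures, the choice is an event $\{Ay\le b\}$. Theorem 2.4.2 of Lee (2015), which that thesis identifies as its main result, gives an exact pivot conditional on any such event. It is joint work with D. Sun, Y. Sun and J. Taylor. Our purpose is to give it a simpler proof (Theorem 4.1 below). The separate part of the thesis on graphical models is not considered here.

### 1.1 The Lasso

The motivating procedure is the lasso (Tibshirani, 1996) at a fixed $\lambda>0$:
$$\hat\beta\in\arg\min_\beta\ \tfrac12\|y-X\beta\|_2^2+\lambda\|\beta\|_1.\tag{1.2}$$
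It selects the support $\hat M$ of $\hat\beta$ and the signs $\hat z=\operatorname{sign}(\hat\beta_{\hat M})$.

### 1.2 Related Work

The simplest earlier proof that we know is that of Lee, Sun, Sun and Taylor (2016, Lemma 5.1 and Theorem 5.2). Like the proof in the thesis, it has five steps.

1. Find a residual that is independent of $\eta^Ty$.
2. Solve the constraints for $\eta^Ty$.
3. Show that $\eta^Ty$ is truncated Gaussian given both selection and the value of the residual. (The thesis uses the values of the truncation limits instead.)
4. Apply the probability integral transform to each of these conditional laws.
5. Integrate against the law of the conditioning statistic given selection.

Tibshirani, Taylor, Lockhart and Tibshirani (2016) use the same construction, and Fithian, Sun and Taylor (2014) place it in the theory of exponential families. Kivaranovic and Leeb (2021) spell out step 3 in terms of regular conditional distributions. Recent papers still follow this route; see Katsuoka et al. (2026, Appendix A.1) and Nakamura (2026, Appendix A.7).

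Closest to our viewpoint is Sood (2024), who expresses selective adjustments, including the one for the lasso, as rescalings of an ordinary p-value. His Theorem 1 also covers certain non-uniform p-values. It is formulated through the law of the p-value given both selection and an auxiliary statistic. Rescaling by a fixed threshold appears earlier, for instance in Zhao, Small and Su (2019).

We take steps 1 and 2 from Lee et al., and we do not claim the use of the uniform scale as new. Our contribution is to replace steps 3–5 with a single unconditional computation, which is an instance of Cavalieri's principle. The earlier proof is already short, and the gain lies in removing the conditional distributions from it.

### 1.3 Outline

Section 2 fixes notation. Section 3 recalls why lasso selection is polyhedral. Section 4 proves the main theorem and depends only on Section 2. Section 5 derives the lasso intervals, and Section 6 treats general selection events.

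## 2 Preliminaries

Let $y\sim N(\mu,\Sigma)$, where $\Sigma$ may be singular. Fix $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $\eta\in\mathbb R^n$ with $\eta^T\Sigma\eta>0$. Write
$$\theta=\eta^T\mu,\qquad \tau^2=\eta^T\Sigma\eta,\qquad G(x)=\Phi\big((x-\theta)/\tau\big),$$
where $\Phi$ is the standard normal distribution function, $G(-\infty)=0$ and $G(\infty)=1$. Put
$$a=A\Sigma\eta/\tau^2,\qquad r=b-Ay+a\,\eta^Ty.$$
The truncation limits of Lee (2015) are
$$\mathcal V^-=\max_{j:\,a_j<0}\frac{r_j}{a_j},\qquad \mathcal V^+=\min_{j:\,a_j>0}\frac{r_j}{a_j},$$
with $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. The pivot is
$$T=F^{[\mathcal V^-,\mathcal V^+]}_{\theta,\tau^2}(\eta^Ty)=\frac{G(\eta^Ty)-G(\mathcal V^-)}{G(\mathcal V^+)-G(\mathcal V^-)}.\tag{2.1}$$
We set $T=0$ when the denominator vanishes.

We use three textbook facts. Uncorrelated jointly Gaussian vectors are independent. The variable $\Phi(Z)$ is uniform when $Z\sim N(0,1)$. Finally, if $U\sim\mathrm{Unif}(0,1)$ is independent of a pair $(L,R)$ with $0\le L\le R\le1$, then Fubini's theorem gives
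$$\mathbb P(L\le U\le R)=\mathbb E\int_L^R du=\mathbb E(R-L).\tag{2.2}$$

## 3 The Selection Event of the Lasso

This section condenses the calculation in Lee (2015, Section 2.3). It is needed only for the application.

Assume (1.1) and, as in the thesis, that the columns of $X$ are in general position. Then (1.2) has a unique solution for every $y$. For Lebesgue-almost every $y$, its support equals the set $\{j:|x_j^T(y-X\hat\beta)|=\lambda\}$, which the thesis takes as the selected model. Both facts are in Tibshirani (2013).

Uniqueness forces $X_{\hat M}$ to have full column rank. Otherwise the objective would be affine near $\hat\beta$ along a null vector of $X_{\hat M}$, and hence constant along it near $\hat\beta$.

**Proposition 3.1.** *Let $X_M$ have full column rank, let $z\in\{-1,1\}^{|M|}$, and put $w=(X_M^TX_M)^{-1}(X_M^Ty-\lambda z)$. Up to a null set,*
$$\{(\hat M,\hat z)=(M,z)\}=\big\{\operatorname{diag}(z)w\ge0,\ \ -\lambda\mathbf 1\le X_{-M}^T(y-X_Mw)\le\lambda\mathbf 1\big\}.\tag{3.1}$$
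*Since $w$ is affine in $y$, the right side has the form $\{Ay\le b\}$.*

*Proof.* By the Karush–Kuhn–Tucker conditions, a vector $\beta$ with support $M$ and signs $z$ solves (1.2) exactly when
$$X_M^T(y-X_M\beta_M)=\lambda z,\qquad \|X_{-M}^T(y-X_M\beta_M)\|_\infty\le\lambda.$$
The equation says that $\beta_M=w$. This gives (3.1) with $\operatorname{diag}(z)w>0$. Each $w_j$ is a nonconstant affine function of $y$, so it vanishes with probability zero. ∎

## 4 The Pivot under Affine Constraints

We return to the general setting of Section 2.

**Theorem 4.1** (Lee, 2015, Theorem 2.4.2). *Let $y\sim N(\mu,\Sigma)$, and suppose that $\eta^T\Sigma\eta>0$ and $\mathbb P(Ay\le b)>0$. Then*
$$F^{[\mathcal V^-,\mathcal V^+]}_{\eta^T\mu,\ \eta^T\Sigma\eta}(\eta^Ty)\ \Big|\ \{Ay\le b\}\ \sim\ \mathrm{Unif}(0,1).$$

The two positivity conditions are implicit in the original statement, which is undefined without them.

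*Proof.* Since $\operatorname{Cov}(r,\eta^Ty)=-A\Sigma\eta+a\tau^2=0$, the uniform variable $U=G(\eta^Ty)$ is independent of $r$.

The event $Ay\le b$ says that $x=\eta^Ty$ solves $ax\le r$. If this system in one real unknown is solvable, its solutions are the $x$ with $\mathcal V^-\le x\le\mathcal V^+$, as one sees by dividing by the nonzero $a_j$. Put $(L,R)=(G(\mathcal V^-),G(\mathcal V^+))$ in that case and $(L,R)=(0,0)$ otherwise. Then $0\le L\le R\le1$, and both are functions of $r$.

Because $G$ is strictly increasing and $U>0$, we have $\{Ay\le b\}=\{L\le U\le R\}$. On this event $T=(U-L)/(R-L)$, with $0/0=0$. So for $0\le s\le1$, by (2.2),
$$\mathbb P(Ay\le b,\ T\le s)=\mathbb P\big(L\le U\le L+s(R-L)\big)=s\,\mathbb E(R-L).\tag{4.1}$$
At $s=1$ this reads $\mathbb P(Ay\le b)=\mathbb E(R-L)$. Dividing gives $\mathbb P(T\le s\mid Ay\le b)=s$. ∎

The case $s=0$ shows that the denominator of (2.1) is almost surely nonzero on the selection event, so the convention for $0/0$ has no effect.

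Geometrically, the event $\{T\le s\}$ keeps the first fraction $s$ of every segment $[L,R]$, and therefore the fraction $s$ of the total mass. For example, let $y\sim N(0,I_2)$ and $\eta=e_1$, and select when $y_1\ge y_2$. In the unit square with coordinates $(\Phi(y_2),\Phi(y_1))$, the selection event is the triangle with vertices $(0,0),(0,1),(1,1)$. The part where $T\le s$ is the triangle with vertices $(0,0),(0,s),(1,1)$. The two areas are $1/2$ and $s/2$.

### 4.1 Comparison with the Earlier Proof

Equation (4.1) does the work of steps 3–5 in Section 1.2. The proof never shows that any variable is truncated Gaussian, and it never conditions on an event of probability zero. It also makes no use of the post-selection law of the residual or of $(\mathcal V^-,\mathcal V^+)$. Its only integration is under the original law of $y$, and its only conditioning is the final division of two numbers.

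Of the two steps that remain, step 2 only reads off the meaning of $\mathcal V^\pm$. Step 1 is itself a special case of the theorem, so every proof establishes it at least implicitly. To see this, put
$$c=\Sigma\eta/\tau^2,\qquad y^\perp=y-c\,\eta^Ty,\tag{4.2}$$
and take $A=I-c\eta^T$. Then $a=0$ and $T=U$, and the theorem gives
$$\mathbb P(y^\perp\le b,\ U\le s)=s\,\mathbb P(y^\perp\le b)\quad\text{for all } b\in\mathbb R^n,\ s\in[0,1].$$
Thus $U$ is uniform and independent of $y^\perp$. For a general polyhedron, $r=b-Ay^\perp$ is a function of $y^\perp$.

## 5 Application to the Lasso

Assume the setting of Section 3. For each pair $(M,z)$ of positive probability, fix a contrast $\eta(M,z)\ne0$. On the event that $(M,z)$ is selected, compute $T$ from this contrast and the polyhedron (3.1). Theorem 4.1 gives
$$\mathbb P\big((\hat M,\hat z)=(M,z),\ T\le s\big)=s\,\mathbb P\big((\hat M,\hat z)=(M,z)\big).\tag{5.1}$$
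Summing over $z$ shows that $T$ is uniform given $\hat M=M$. Summing over $M$ as well shows that it is uniform unconditionally, which is the statement for adaptive contrasts in Lee (2015, Theorem 2.4.3).

**Corollary 5.1.** *Let $(M,z)$ have positive probability, let $0<\alpha<1$, and take $\eta=(X_M^+)^Te_j$ for some $1\le j\le|M|$. Almost surely on $\{(\hat M,\hat z)=(M,z)\}$, there are unique $\theta_-$ and $\theta_+$ with*
$$F^{[\mathcal V^-,\mathcal V^+]}_{\theta_-,\tau^2}(\eta^Ty)=1-\frac\alpha2,\qquad F^{[\mathcal V^-,\mathcal V^+]}_{\theta_+,\tau^2}(\eta^Ty)=\frac\alpha2.$$
*Given this event, $[\theta_-,\theta_+]$ contains $(X_M^+\mu)_j$ with probability $1-\alpha$.*

*Proof.* By (5.1), almost surely on the event we have $0<T<1$, and hence $\mathcal V^-<\eta^Ty<\mathcal V^+$. Lemma A.1 then gives the unique endpoints. It also shows that $\eta^T\mu\in[\theta_-,\theta_+]$ exactly when $\alpha/2\le T\le1-\alpha/2$. Now apply (5.1). ∎

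## 6 Extensions

### 6.1 General Selection Events

Let $S\subset\mathbb R^n$ be a Borel set with $\mathbb P(y\in S)>0$, and let $\nu=N(\theta,\tau^2)$. With $c$ and $y^\perp$ as in (4.2), define for $v\in\mathbb R^n$
$$C_v=\{x\in\mathbb R:v+cx\in S\},\qquad H_v(x)=\nu\big(C_v\cap(-\infty,x]\big).$$
The pivot is now $T_S=H_{y^\perp}(\eta^Ty)/\nu(C_{y^\perp})$, again with $0/0=0$. The only addition to the proof is the usual continuity argument for locating a quantile.

**Theorem 6.1.** *Given $\{y\in S\}$, the variable $T_S$ is uniform on $(0,1)$.*

*Proof.* Fix $0<s<1$. If $\nu(C_v)>0$, then $H_v$ is continuous and nondecreasing, with limits $0$ and $\nu(C_v)$. Hence $\{x:H_v(x)\le s\,\nu(C_v)\}$ is a half-line $(-\infty,q]$ with $H_v(q)=s\,\nu(C_v)$, and
$$\nu\{x\in C_v:H_v(x)\le s\,\nu(C_v)\}=s\,\nu(C_v).$$
This also holds when $\nu(C_v)=0$. Since $\operatorname{Cov}(y^\perp,\eta^Ty)=0$, independence and Fubini's theorem give
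$$\mathbb P(y\in S,\ T_S\le s)=s\,\mathbb E\,\nu(C_{y^\perp})=s\,\mathbb P(y\in S).\qquad∎$$

If $S$ is a union of polyhedra, then $C_{y^\perp}$ is the union of the solution intervals of those systems $ax\le r$ that are solvable. Taking the union of (3.1) over $z$ gives the pivot that conditions on the model alone (Lee, 2015, Theorem 2.7.1).

### 6.2 The Conditional Law

The truncated Gaussian law was not needed above, but it is easily recovered. Put $K(v,E)=\nu(C_v\cap E)/\nu(C_v)$, with $0/0=0$. For Borel sets $B\subset\mathbb R^n$ and $E\subset\mathbb R$, two applications of Fubini's theorem give
$$\begin{aligned}\mathbb P(y\in S,\ y^\perp\in B,\ \eta^Ty\in E)&=\mathbb E\big[\mathbf 1_B(y^\perp)\,\nu(C_{y^\perp}\cap E)\big]\\&=\mathbb E\big[\mathbf 1_S(y)\,\mathbf 1_B(y^\perp)\,K(y^\perp,E)\big].\end{aligned}$$
So $K(y^\perp,\cdot)$ is the law of $\eta^Ty$ given selection and $y^\perp$, as in Lee (2015, Theorem 3.3.1). For a polyhedron, on the selection event this law depends on $y^\perp$ only through $(\mathcal V^-,\mathcal V^+)$. This gives the conditional law in Lemma 2.4.1 of the thesis.

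## 7 Conclusion

On the scale $U=G(\eta^Ty)$, polyhedral selection asks a uniform variable to land in an independent random interval, and the pivot is its relative position in that interval. The probability of landing in the first fraction $s$ of the interval is proportional to $s$. This proves the theorem without first finding any conditional distribution of the contrast.

## Appendix: Monotonicity in the Mean

The following fact is used only in Corollary 5.1. Lee (2015) derives the monotonicity from the likelihood ratio ordering, and Kivaranovic and Leeb (2021) show that the interval endpoints exist. We include a standard exponential tilting argument for completeness.

**Lemma A.1.** *If $-\infty\le v^-<x<v^+\le\infty$, then $f(t)=F^{[v^-,v^+]}_{t,\tau^2}(x)$ is continuous and strictly decreasing in $t$, with limits $1$ at $-\infty$ and $0$ at $+\infty$.*

*Proof.* Continuity is clear from (2.1). Cancelling common factors in the Gaussian density gives
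$$\frac{f(t)}{1-f(t)}=\frac{\int_{v^-}^x e^{t(u-x)/\tau^2}e^{-u^2/(2\tau^2)}\,du}{\int_x^{v^+}e^{t(u-x)/\tau^2}e^{-u^2/(2\tau^2)}\,du}.$$
The numerator is strictly decreasing in $t$ and the denominator is strictly increasing. By dominated convergence, the numerator tends to $0$ as $t\to+\infty$ and the denominator tends to $0$ as $t\to-\infty$. ∎
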